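# Aligned Ants Cancel Curvature Bias: The Large-Sample Equilibrium Pheromone of a Gaussian-Window Colony

Claude

*Autonomous unpublished manuscript*

**Ant colony methods extract manifolds from point clouds with random walkers that follow local tangent planes and attract one another through pheromone. Their existing theory covers one flat patch and a simplified transition rule. We analyze a version of Manifold Alignment Aware Ants with gaussian windows and smooth weights, for long walks and pheromone exponents $0\le\gamma<1/2$. For any smooth positive density on a periodic box, every equilibrium of the pheromone converges to the solution of one linear elliptic equation as the sample grows and the window slowly shrinks. We then consider a smooth, closed, connected manifold with small gaussian noise $\sigma$ in a uniform background. With suitable alignment parameters, the limiting pheromone has three properties. Its mass in the background is exponentially small, even if the manifold raises the local density by only a fraction $\sigma^{1-b}$, for fixed $b\in(0,1)$. As $\sigma\to0$, it covers the whole manifold with an explicit density. For a fixed share of background points, its root mean square distance to the manifold is $O(\sigma^3)$, whereas density ridges are displaced by order $\sigma^2$. No bias correction is involved: the outward drift of tangent steps cancels the inward bias of local means. Without alignment, the distance is at least of order $\sigma$.**

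## 1 Introduction

Streams and filaments in astronomical data are curved, blurred by noise, unevenly populated, and surrounded by unrelated points. Mohammadi, Tino, and Bunte (2022) introduced Manifold Alignment Aware Ants (M3A) to extract such structures. An ant jumps to neighbors that are close to a plane fitted by local principal component analysis (PCA), and it prefers points on which other ants have left pheromone. In their experiments the pheromone leaves the background, becomes thinner than the noise, and does not break the structure into pieces.

Their analysis treats a flat patch in which all points are neighbors and share one plane, with the exponents removed from the transition rule. For a curved manifold, everything outside the patch is merged into a single state. The pheromone of the related method of Taghribi et al. (2022) was studied empirically. Thus, it has remained open where the pheromone settles on a curved manifold and what alignment adds to density.

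Curvature is an obstacle for other methods too. Density ridges (Ozertem & Erdogmus, 2011; Genovese, Perone-Pacifico, Verdinelli, & Wasserman, 2014) are displaced by $\sigma^2H/2$, where $\sigma$ is the noise level and $H$ is the mean curvature vector (Qiao & Yao, 2026). Local averaging has an inward bias of the same order (Li & Yao, 2026), and principal curves have an outward one (Hastie & Stuetzle, 1989). The leading term can be removed by an explicit correction that combines several smoothing scales (see the discussion in Qiao & Yao, 2026).

We show that aligned ants remove it by themselves. The mechanism is easiest to see on a circle of radius $R$. At a point of the true circle, the local mean in a narrow gaussian window of width $h$ lies about $h^2/2R$ inward. A step along the tangent line, drawn from the same window, moves about $h^2/2R$ outward on average. The two effects therefore balance on the true circle. We make this precise in every dimension, with pheromone and background present:

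1. For exponents $0\le\gamma<1/2$, all equilibria have the same large-sample limit. Although the colony is nonlinear and in general irreversible, the limit solves a linear equation (theorem 2).
2. For a smooth closed connected manifold with small gaussian noise, this limit leaves the background and covers the manifold, provided that the density contrast $\kappa$ lies between $\sigma^{1-b}$ and $\sigma^{-1/b}$ for a fixed $b\in(0,1)$ and the alignment parameters are scaled accordingly. Its root mean square error is $O(\sigma^3+\sigma^2/\kappa)$ (theorem 3).
3. Without alignment the error is at least of order $\sigma$. Moreover, for $\gamma=0$ and nowhere vanishing $H$, a contrast $\kappa=o(\sigma)$ is too faint to hold the ants (theorem 4).

Diffusion limits of chains without reinforcement are well developed (Coifman & Lafon, 2006; Ting, Huang, & Jordan, 2010; Berry & Sauer, 2016; Yuan, Calder, & Osting, 2022), and we use their method of kernel expansion. Othmer and Stevens (1997) derived formal continuum equations for reinforced walks. Akian, Gaubert, and Ninove (2007) proved convergence of a related iteration when the reinforcement is at most inversely proportional to the number of nodes, which excludes the large-sample regime. The link between tangent random motion and mean curvature is known in stochastic analysis (Soner & Touzi, 2003).

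Our results concern the smooth weights of section 3, which differ from the original M3A weights. The sample size tends to infinity before $\sigma$ becomes small, so we make no claim about sample complexity.

Section 2 fixes notation, and sections 3 and 4 define the walk and the colony. Section 5 contains the theorems and their proofs.

## 2 Background and Notation

The data $x_1,\dots,x_N$ are independent samples from a smooth density $p>0$ on the periodic box $\mathbb T^D=\mathbb R^D/\mathbb Z^D$. Smooth means $C^\infty$. For symmetric matrices we write $X:Y=\operatorname{tr}(XY)$, and $a(X)$ is obtained by applying the scalar function $a$ to the eigenvalues of $X$. If $a'$ is smooth and compactly supported, the map $X\mapsto a(X)$ is smooth with bounded derivatives of every order, as one sees by writing $a'$ as a Fourier integral.

A probability measure $\nu$ is *invariant* for a differential operator $\mathcal B$ if $\int\mathcal B\phi\,d\nu=0$ for all smooth $\phi$. We denote the formal adjoint by $\mathcal B^*$. The following fact is classical (see Ikeda & Watanabe, 1989, chapter V); its last sentence is the Fredholm alternative.

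**Theorem 1.** *Let $\mathcal B$ be a second-order elliptic operator with smooth coefficients and no zeroth-order term on a closed connected manifold. It has exactly one invariant probability measure, whose density is smooth and positive. The equation $\mathcal B^*u=F$ has a smooth solution whenever $F$ is smooth and has integral zero.*

## 3 Homogeneous Markov Chain

Let $v_{ij}\in[-\frac12,\frac12)^D$ represent $x_j-x_i$, and let $K_{ij}=\exp(-|v_{ij}|^2/2h^2)$ be a gaussian window. Let $\mu_i$ and $C_i$ be the mean and covariance of the vectors $v_{ij}$ under weights proportional to $K_{ij}$. In a uniform background $C_i\approx h^2I$, while a direction across a manifold produces an eigenvalue below $h^2$.

Fix a smooth nondecreasing function $s$ with $s=0$ on $(-\infty,-2]$ and $s=1$ on $[-1,\infty)$. Given a threshold $\Lambda>0$ and a thickness $\theta\in(0,1]$, put

$$a=\theta^2+(1-\theta^2)s^2,\qquad A_i=a\!\left(\frac{C_i-h^2I}{\Lambda h^4}\right), \tag{3.1}$$

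and define

$$w_{ij}=K_{ij}\exp\!\left(-\frac{(v_{ij}-\mu_i)^T(A_i^{-1}-I)(v_{ij}-\mu_i)}{2h^2}\right). \tag{3.2}$$

Suppose that no eigenvalue falls in the switching range of $s$. Then the quadratic form is $\theta^{-2}-1$ times the squared distance from $x_j$ to the plane through the local mean spanned by the leading principal directions. This is the distance that M3A uses. We have replaced its hard ball by a gaussian window, its triangular weight profile by a gaussian one, and its choice of dimension by a smooth eigenvalue threshold. The value $\theta=1$ gives the plain kernel walk without alignment.

## 4 Ant Colony: Nonhomogeneous Markov Chain

The pheromone is a positive probability vector $f$ on the data. For $0\le\gamma<1$, the ants move according to

$$P_{ij}(f)=\frac{w_{ij}f_j^\gamma}{\sum_kw_{ik}f_k^\gamma}. \tag{4.1}$$

M3A also raises the alignment factor to the power $1-\gamma$. For a gaussian profile this only rescales the width, so we omit it. Let $\pi(f)$ be the stationary distribution of $P(f)$. In the long-walk regime of Mohammadi et al. (2022), deposition and evaporation at rate $\rho\in(0,1]$ give

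$$f^{(t+1)}=(1-\rho)f^{(t)}+\rho\,\pi(f^{(t)}),\qquad f^{(0)}_j=1/N. \tag{4.2}$$

**Definition 1.** *An equilibrium is a positive probability vector $f$ with $\pi(f)=f$.*

All weights are positive, so $\pi_j(f)\ge cf_j^\gamma$ for some $c>0$ depending on the data. Hence $\pi$ maps the set $\{f:\min_jf_j\ge\varepsilon\}$ into itself for small $\varepsilon$. Equilibria therefore exist by Brouwer's theorem, and whenever equation 4.2 converges, its limit is an equilibrium. For $\gamma=0$ it always converges.

## 5 Theoretical Analysis

From now on $0\le\gamma<1/2$. We first find the large-sample pheromone for a general density. We then study the principal directions near a noisy manifold and use them to locate the pheromone.

### 5.1 Pheromone Distribution for a Large Sample

Define $A=a(\nabla^2\log p/\Lambda)$ and

$$\mathcal L\phi=\tfrac12A:\nabla^2\phi+\nabla\log p\cdot\nabla\phi-\frac{\gamma}{p}\operatorname{div}(pA\nabla\phi). \tag{5.1}$$

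The second-order part is $(\frac12-\gamma)A:\nabla^2$, so $\mathcal L$ is elliptic. Let $\nu$ be its invariant probability measure, and write $d\nu=f^*p\,dx$.

**Theorem 2.** *Fix $p,\theta,\Lambda$, and $0\le\gamma<1/2$. Let $N\to\infty$ and $h=h_N\to0$ with $\log(1/h)/\log N\to0$. The following hold almost surely:*

(a) *Uniformly over all equilibria $f$,*

$$\sum_j\left|f_j-\frac{f^*(x_j)}N\right|\to0.$$

(b) *If $\rho=1$, there is a constant $C$ such that for every $t\ge1$,*

$$\lim_{N\to\infty}\ \min_{c\in\mathbb R}\frac1N\sum_j\left(\log f_j^{(t)}-\log f^*(x_j)-c\right)^2\le C(2\gamma)^{2t}.$$

By part a and the law of large numbers, $\sum_jf_jF(x_j)\to\int F\,d\nu$ for each bounded measurable $F$.

The difficulty is that an equilibrium is not known beforehand to vary smoothly between neighbors, so equation 4.1 cannot be expanded around it. We instead construct a smooth approximate equilibrium and compare every exact one with it. For a probability vector $g$, write $\langle u\rangle=\sum_jg_ju_j$. Products and powers of vectors are taken entrywise.

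**Lemma 1.** *Let $P$ be a stochastic matrix and $g$ a positive probability vector. Suppose that for some $\varepsilon\le1\le B$ and all $i,j,u$,*

$$\left|\frac{(gP)_j}{g_j}-1\right|\le\varepsilon,\qquad P_{ij}\le Bg_j,\qquad \langle u^2\rangle-\langle u\rangle^2\le B\langle P(u^2)-(Pu)^2\rangle. \tag{5.2}$$

*Let $r>0$ satisfy $\langle r^{1-\gamma}\rangle=1$, and suppose that $(g_jr_j)_j$ is stationary for the matrix $P_{ij}r_j^\gamma/(Pr^\gamma)_i$. Then $\langle|r-1|\rangle\le C_\gamma B^2\sqrt\varepsilon$. If $\gamma=0$, then also $\max_j|r_j-1|\le CB^3\sqrt\varepsilon$.*

**Proof.** Put $u=r^{(1-\gamma)/2}$ and $y=r/Pr^\gamma$. Stationarity says

$$g_ju_j^2=\sum_ig_iy_iP_{ij}.$$

Summing over $j$ gives $\langle y\rangle=\langle u^2\rangle=1$, and then the same identity gives $u^2\le B$. We claim that for some $c_\gamma>0$,

$$1\le\langle P(u^2)\rangle-c_\gamma\langle P(u^2)-(Pu)^2\rangle. \tag{5.3}$$

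Let $\gamma>0$ and $k=2\gamma/(1-\gamma)<2$. The weighted arithmetic-geometric mean inequality gives

$$u^2=y^{1-\gamma}(Pr^\gamma)^{1-\gamma}\le(1-\gamma)y+\gamma\,(P(u^k))^{2/k},$$

so $\langle(P(u^k))^{2/k}\rangle\ge1$. With $c_\gamma=\min(1,2/k-1)$, Jensen's inequality for $k\le1$ and Hölder's inequality for $k>1$ give

$$(P(u^k))^{2/k}\le(Pu)^{2c_\gamma}(P(u^2))^{1-c_\gamma}\le c_\gamma(Pu)^2+(1-c_\gamma)P(u^2).$$

This proves inequality 5.3 for $\gamma>0$.

For $\gamma=0$, stationarity gives $\sum_{ij}g_iu_i^2P_{ij}\log(u_j/u_i)=0$. Since $\log x\le x-1$, we get $\langle u\,Pu\rangle\ge1$. The Cauchy-Schwarz inequality yields $\langle(Pu)^2\rangle\ge1$, which is inequality 5.3 with $c_0=1$.

Now $\langle P(u^2)\rangle\le1+\varepsilon$, so $1-\langle u\rangle^2\le B\varepsilon/c_\gamma$. It follows that $\langle(u-1)^2\rangle=2(1-\langle u\rangle)\le2B\varepsilon/c_\gamma$. Because $r=u^{2/(1-\gamma)}$ and $u\le\sqrt B$, we have $|r-1|\le4B^{3/2}|u-1|$, which proves the first assertion. For $\gamma=0$, stationarity also gives $|r_j-1|\le\varepsilon+B\langle|r-1|\rangle$. □

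Next we describe one step of the walk at the population level. Let $p_h(x)=E[p(x+hZ)]$, where $Z$ is standard gaussian. Differentiating the gaussian kernel shows that the population versions of $\mu_i$ and $C_i$ are $h^2\nabla\log p_h$ and $h^2I+h^4\nabla^2\log p_h$. With $A_h=a(\nabla^2\log p_h/\Lambda)$, the weight of a jump from $x$ to $x+h\xi$ becomes

$$k_h(x,\xi)=\exp\!\left(-\tfrac12|\xi|^2-\tfrac12(\xi-h\nabla\log p_h)^T(A_h^{-1}-I)(\xi-h\nabla\log p_h)\right).$$

Suppose that the pheromone per point is a smooth function $f>0$ and the mass of ants per point is a smooth function $g$. After one step, the mass per point is

$$T_h(f,g)(x)=f(x)^\gamma\int_{\mathbb R^D}k_h(x-h\xi,\xi)\,\frac{gp}{Z_h}(x-h\xi)\,d\xi,$$

where $Z_h(x)=\int k_h(x,\xi)(f^\gamma p)(x+h\xi)\,d\xi$. We also put

$$\mathcal A_f\phi=\tfrac12A:\nabla^2\phi+(\nabla\log p+\gamma A\nabla\log f)\cdot\nabla\phi.$$

A *profile* is a polynomial $g_h$ in $h$ with smooth coefficients on $\mathbb T^D$, such that $g_0>0$ and $\int g_hp=1$.

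**Lemma 2.** *For every $K$, the following hold with errors uniform in $x$:*

(a) *There is a profile $g_h$ with $g_0=f^*$ and $T_h(g_h,g_h)=g_h+O(h^K)$.*

(b) *For each profile $f_h$, there is a profile $g_h$ with $\mathcal A_{f_0}^*(pg_0)=0$ and $T_h(f_h,g_h)=g_h+O(h^K)$.*

**Proof.** Every derivative of $k_h$ is bounded by a polynomial in $\xi$ times $e^{-|\xi|^2/2}$. Thus $T_h(f,g)$ is smooth in $(x,h)$, including at $h=0$, and in any parameter on which $f$ and $g$ depend smoothly. A change of variables gives $\int pT_h(f,g)=\int pg$.

To first order in $h$, the density of $\xi$ in a jump from $x$ is proportional to

$$e^{-\xi^TA^{-1}\xi/2}\left(1+h\,\xi\cdot\left[(A^{-1}-I)\nabla\log p+\nabla\log p+\gamma\nabla\log f\right]\right).$$

The jump $h\xi$ therefore has mean $h^2(\nabla\log p+\gamma A\nabla\log f)+O(h^3)$ and second moment $h^2A+O(h^3)$. Integrating against test functions identifies the first Taylor coefficients of $T_h$:

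$$p\,(T_h(f,g)-g)=h^2\mathcal A_f^*(pg)+O(h^3).$$

For $f=g$ the leading term is linear in $g$, because

$$\int pg\,A\nabla\log g\cdot\nabla\phi=-\int g\operatorname{div}(pA\nabla\phi).$$

In other words, $\mathcal A_g^*(pg)=\mathcal L^*(pg)$.

For part a, start with $g_h=f^*$, whose residual is $O(h^3)$. Suppose that the residual is $h^{l+2}F+O(h^{l+3})$ with $l\ge1$. Conservation of mass gives $\int pF=0$. By theorem 1, we can solve $\mathcal L^*(pu)=-pF$ with $\int pu=0$. Adding $h^lu$ to $g_h$ changes the residual by $-h^{l+2}F+O(h^{l+3})$, and we repeat this step finitely many times. Part b is the same argument with $\mathcal A_{f_0}$ in place of $\mathcal L$. □

We write $O(h^\infty)$ for a quantity that is $O(h^K)$ for every $K$.

**Lemma 3.** *Let $f_h,g_h$ be profiles, and let $P$ be the matrix in equation 4.1 with pheromone proportional to $f_h(x_j)$. Under the assumptions of theorem 2, almost surely,*

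$$\sum_ig_h(x_i)P_{ij}=T_h(f_h,g_h)(x_j)+O(h^\infty)$$

*uniformly in $j$. For large $N$, the last two conditions in equation 5.2 hold with $g_j\propto g_h(x_j)$ and $B=Ch^{-D-1}$.*

**Proof.** Let $F_h(x,y)$ be deterministic, with size and Lipschitz constant at most $h^{-C}$. Hoeffding's inequality on a net of values of $x$ and the Borel-Cantelli lemma give

$$\sup_x\left|\frac1N\sum_jF_h(x,x_j)-\int F_h(x,y)p(y)\,dy\right|=O\!\left(h^{-C}\sqrt{\frac{\log N}N}\right)=O(h^\infty).$$

The discontinuity of $v_{ij}$ at the boundary of its box causes only errors $O(e^{-c/h^2})$. Apply this estimate first to the local moments. It gives $w_{ij}=k_h(x_i,v_{ij}/h)(1+O(h^\infty))$. Apply it next to the denominators in equation 4.1, which are of order $Nh^D$ when the pheromone is written as $f_h(x_j)$. Applying it once more to the sum over $i$ proves the first assertion. The order of the denominators also gives $P_{ij}\le C/(Nh^D)\le Bg_j$.

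Partition $\mathbb T^D$ into equal cubes with side between $h/2$ and $h$. Each contains of order $Nh^D$ points, and $P_{ij}\ge c/(Nh^D)$ when $x_i,x_j$ lie in equal or adjacent cubes. Let $S(U,U')$ be the average of $(u_j-u_k)^2$ over $x_j\in U$ and $x_k\in U'$. Then

$$\langle P(u^2)-(Pu)^2\rangle=\tfrac12\sum_{i,j,k}g_iP_{ij}P_{ik}(u_j-u_k)^2\ge ch^D\sum_{U\sim U'}S(U,U'),$$

where the last sum is over equal or adjacent cubes. Any two cubes are joined by a chain of at most $C/h$ distinct cubes. Choosing a uniform sample point in each and using the Cauchy-Schwarz inequality bounds every $S(U,U')$ by $C/h$ times that sum. Since $g_j$ is of order $1/N$, the variance of $u$ is at most $C\max S(U,U')$. This proves the last condition. □

**Proof of Theorem 2.** (a) Take the profile of lemma 2a with $K>4D+4$, and let $g$ be its normalized restriction to the data. By lemma 3, equation 5.2 holds for $P=P(g)$ with $\varepsilon=O(h^K)$. For any equilibrium $f$, a suitable multiple $r$ of $f/g$ satisfies the hypotheses of lemma 1. Hence

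$$\sum_j|f_j-g_j|\le2\langle|r-1|\rangle=O(h^{K/2-2D-2}).$$

Finally, $Ng_j-f^*(x_j)\to0$ uniformly in $j$.

(b) Define $g^{(0)}=1$, and let $pg^{(t+1)}$ be the invariant density of $\mathcal A_{g^{(t)}}$. We claim that for every $t$ and $K$ there is a profile $f_h$ with $f_0=g^{(t)}$ and $Nf^{(t)}_j=f_h(x_j)+O(h^K)$, uniformly in $j$.

This holds for $t=0$. Given the claim at time $t$, take $g_h$ from lemma 2b. The entries of $P(f^{(t)})$ differ from those in lemma 3 by factors $1+O(h^K)$, so equation 5.2 again holds with $\varepsilon=O(h^K)$. Lemma 1, applied to this matrix with exponent zero, gives

$$N\pi_j(f^{(t)})=g_h(x_j)+O(h^{K/2-3D-3}).$$

Since $K$ is arbitrary, the claim follows at time $t+1$. Only countably many profiles are used, so all these estimates hold on one event of probability one.

The limit in part b is therefore the variance under $p$ of $u_t=\log(g^{(t)}/f^*)$. The measure $\nu$ is invariant for $\mathcal A_{f^*}$, and $e^{u_{t+1}}\nu$ is invariant for $\mathcal A_{f^*}+\gamma A\nabla u_t\cdot\nabla$. Test the second statement with $e^{-u_{t+1}}$ and the first with $u_{t+1}$. Writing $\mathcal E(u,v)=\int\nabla u^TA\nabla v\,d\nu$, we obtain

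$$\tfrac12\mathcal E(u_{t+1},u_{t+1})=\gamma\,\mathcal E(u_t,u_{t+1}).$$

By the Cauchy-Schwarz inequality, $\mathcal E(u_t,u_t)\le(2\gamma)^{2t}\mathcal E(u_0,u_0)$. The Poincaré inequality on $\mathbb T^D$ completes the proof. □

### 5.2 Spectral Analysis

Let $\mathcal M\subset\mathbb T^D$ be a smooth closed connected manifold of dimension $d\ge1$ and codimension $m=D-d\ge1$. Let $q>0$ be a smooth probability density on it. With probability $\eta\in(0,1)$, a data point is uniform on $\mathbb T^D$. Otherwise it is drawn from $q$ and perturbed by $N(0,\sigma^2I)$. Then

$$p=\eta(1+\kappa G),\qquad\kappa=\frac{1-\eta}{\eta\,(2\pi\sigma^2)^{m/2}},$$

where

$$G(x)=\frac1{(2\pi\sigma^2)^{d/2}}\int_{\mathcal M}\sum_{k\in\mathbb Z^D}e^{-|x-y+k|^2/2\sigma^2}q(y)\,dy.$$

On the manifold $G\approx q$, so the *contrast* $\kappa$ measures the relative excess of density over the background. We write $\bar\kappa=\min(\kappa,1)$ and $\beta=1/(1+\kappa)$. We also write $\omega=\kappa G/(1+\kappa G)$ for the local share of manifold points.

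Fix $0<\lambda\le\frac18\min(1,\min q)$, and choose the alignment parameters as

$$\Lambda=\lambda\bar\kappa/\sigma^2,\qquad0<\theta\le\sigma^2. \tag{5.4}$$

Thus the threshold needs only the order of magnitude of $\bar\kappa/\sigma^2$, and the dimension $d$ is not an input. Below, $\sigma$ is sufficiently small. The constants $c,C>0$ may change from line to line, but they never depend on $\sigma$, $\kappa$, or $\theta$.

Let $\delta(x)$ be the distance to $\mathcal M$. In a fixed thin tube $\{\delta\le r_0\}$, let $\bar x$ be the nearest point of $\mathcal M$, and put $z=x-\bar x$ and $V=\delta^2/2$. Let $Q$ and $Q^\perp$ project onto the tangent and normal spaces at $\bar x$. The second fundamental form is $\mathrm{II}$, and its trace is $H$. The shape operator $S_z$ on the tangent space is given by $v^TS_zv=z\cdot\mathrm{II}(v,v)$. The derivative of $x\mapsto\bar x$ is $(I-S_z)^{-1}Q$, and hence

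$$\nabla V=z,\qquad\nabla^2V=Q^\perp+R,\qquad R=-S_z(I-S_z)^{-1}Q=O(\delta). \tag{5.5}$$

The next lemma is Laplace's method; its leading term also appears in Li and Yao (2026). Identity 5.6 is the cancellation described in the introduction.

**Lemma 4.** *In the tube, $G=\exp(-V/\sigma^2+\ell)$, where $\ell-\ell_0$ and each of its derivatives are $O(\sigma^2)$, and*

$$\ell_0(x)=\log q(\bar x)-\tfrac12\log\det(I-S_z).$$

*Moreover,*

$$z\cdot\nabla\ell_0=-\tfrac12\operatorname{tr}R. \tag{5.6}$$

**Proof.** The function $y\mapsto|x-y|^2/2$ on $\mathcal M$ has its unique minimum at $\bar x$, with Hessian $I-S_z$. By the Morse lemma with parameter $x$, there are coordinates $u$ near $\bar x$ in which it equals $V+|u|^2/2$. Up to a term that is exponentially small with all its derivatives,

$$Ge^{V/\sigma^2}=E[J(x,\sigma Z)].$$

Here $Z$ is standard gaussian in $\mathbb R^d$, and $J$ is smooth and compactly supported in $u$, with $J(x,0)=e^{\ell_0(x)}$. The linear term in $Z$ has mean zero, so Taylor's formula gives the expansion, also after differentiation in $x$. Differentiating $\ell_0(\bar x+tz)$ at $t=1$ gives equation 5.6. □

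It follows that

$$\nabla\log p=\omega\left(-\frac z{\sigma^2}+\nabla\ell\right),\qquad\nabla\omega=(1-\omega)\nabla\log p,\qquad\frac{\nabla^2\log p}{\Lambda}=\frac{\omega}{\lambda\bar\kappa}(M_0+M_1), \tag{5.7}$$

where

$$M_0=-Q^\perp-R+(1-\omega)\frac{zz^T}{\sigma^2},$$

$$M_1=\sigma^2\nabla^2\ell+(1-\omega)\left(\sigma^2\nabla\ell\nabla\ell^T-z\nabla\ell^T-\nabla\ell\,z^T\right).$$

The matrix $M_0$ preserves the tangent and normal spaces, so only $M_1$ tilts the fitted plane. On $\mathcal M$ we have $\nabla\ell_0=\nabla_{\mathcal M}\log q+H/2$. Differentiating along a tangent vector $v$ shows that $\Gamma=Q^\perp(\nabla^2\ell_0)Q$ is given on $\mathcal M$ by

$$\Gamma v=\mathrm{II}(v,\nabla_{\mathcal M}\log q)+\tfrac12\nabla_v^\perp H.$$

We call $\{\delta\le\sigma/4\}$ the *core* and write $\tau=\delta/\sigma$.

**Lemma 5.** *Assume equation 5.4, with any $\kappa>0$. In the core, $E=A-Q$ satisfies*

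$$|E|\le C(\sigma^2+\delta),\qquad|QEQ|+|Q^\perp EQ^\perp|\le C(\sigma^4+\delta^2),\qquad|\nabla E|\le C(\sigma^2+\beta),$$

$$\operatorname{div}E=-m(1-\omega)Q\nabla\ell+O(\sigma+\tau^2).$$

*If $\kappa\sigma\to\infty$ and $\theta=o(\sigma^2)$, then $E:Q^\perp=\sigma^4\|\Gamma(\bar x)\|_F^2+o(\sigma^4)$ uniformly in the core.*

**Proof.** In the core, $G\ge e^{-1/32-O(\sigma)}q(\bar x)$. Also $\kappa q/(1+\kappa q)\ge4\lambda\bar\kappa$ by the choice of $\lambda$. Hence

$$3\le\frac{\omega}{\lambda\bar\kappa}\le C,\qquad1-\omega\le C\beta.$$

The matrix $M_0+M_1$ has $d$ eigenvalues of size $O(\sigma)$ and $m$ eigenvalues below $-15/16+O(\sigma)$. By equation 5.7, none falls in the switching range of $s$. Therefore

$$A=\Pi+\theta^2(I-\Pi),\qquad E=(1-\theta^2)(\Pi-Q)+\theta^2Q^\perp,$$

where $\Pi$ projects onto the $d$ leading eigenvectors.

Choose a smooth scalar function $\Psi$ that equals $0$ below $-3/4$ and $1$ above $-1/4$. Then $\Pi-Q=\Psi(M_0+M_1)-\Psi(M_0)$. From equation 5.7,

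$$|M_1|\le C(\sigma^2+\beta\delta),\qquad|\nabla M_1|\le C(\sigma^2+\beta),\qquad|\nabla M_0|\le C(1+\beta\delta/\sigma^2).$$

The first estimate bounds $E$. Since $\Pi$ and $Q$ are orthogonal projections, the diagonal blocks of $\Pi-Q$ are $Q^\perp(\Pi-Q)^2Q^\perp$ and $-Q(\Pi-Q)^2Q$. This bounds the diagonal blocks of $E$.

Next,

$$\partial_k(\Pi-Q)=D\Psi(M_0+M_1)[\partial_kM_1]+O(|M_1||\nabla M_0|).$$

The remainder is $O(\sigma^2+\beta\delta+\beta\tau^2)$, which gives the bound on $\nabla E$. We also have $M_0+M_1=-Q^\perp+O(\sigma+\tau^2)$, and

$$D\Psi(-Q^\perp)[Y]=QYQ^\perp+Q^\perp YQ,$$

$$\partial_kM_1=-(1-\omega)\left(Q^\perp e_k\nabla\ell^T+\nabla\ell\,e_k^TQ^\perp\right)+O(\sigma+\tau^2),$$

where $e_k$ is the $k$th coordinate vector. Multiplying by $e_k$ and summing over $k$ gives the formula for $\operatorname{div}E$.

In the last case $\beta=o(\sigma)$, so $M_0=-Q^\perp+O(\sigma)$ and $M_1=\sigma^2\nabla^2\ell_0(\bar x)+o(\sigma^2)$. Thus $Q^\perp\Pi=\sigma^2\Gamma+o(\sigma^2)$. Finally, $E:Q^\perp=(1-\theta^2)\|Q^\perp\Pi\|_F^2+m\theta^2$. □

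### 5.3 Pheromone Distribution for a Curved Manifold

We can now state the main result. By theorem 2, its integrals against $\nu$ are the large-sample limits of the corresponding sums over any equilibrium pheromone.

**Theorem 3.** *Consider the model of section 5.2 with the parameters in equation 5.4. Fix $0\le\gamma<1/2$ and $b\in(0,1)$, and suppose that $\sigma^{1-b}\le\kappa\le\sigma^{-1/b}$. There are $c,C,\sigma_0>0$, independent of $\sigma,\kappa,\theta$, such that the following hold for $\sigma\le\sigma_0$.*

(a) *The pheromone leaves the background:*

$$\nu(\delta>\sigma/4)\le\exp(-c\bar\kappa/\sigma^2).$$

(b) *It concentrates near the true manifold:*

$$\left(\int\delta^2\,d\nu\right)^{1/2}\le C\left(\sigma^3+\frac{\sigma^2}\kappa\right).$$

(c) *It covers the manifold. Let $\nu_{\mathcal M}$ be the probability measure on $\mathcal M$ with density proportional to*

$$\left[(1+\kappa q)^{1-\gamma}\left(\frac{\kappa q}{1+\kappa q}\right)^{\gamma m}\right]^{2/(1-2\gamma)}. \tag{5.8}$$

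*Its density lies between $c$ and $C$. For every continuous $F$, we have $\int F\,d\nu-\int F\,d\nu_{\mathcal M}\to0$ as $\sigma\to0$.*

(d) *If $\sigma\to0$ with $\kappa\sigma\to\infty$ and $\theta=o(\sigma^2)$, then*

$$\int\delta^2\,d\nu=\left(\tfrac12-\gamma\right)\sigma^6\int\|\Gamma\|_F^2\,d\nu_{\mathcal M}+o(\sigma^6).$$

For a fixed background share $\eta$, the contrast is of order $\sigma^{-m}$, so the error in part b is $O(\sigma^3)$. Part d shows that this order is exact in its regime unless $\Gamma$ vanishes identically. At the other extreme, $\kappa=\sigma^{1-b}$, almost all points even in the core come from the background, and the error is still $O(\sigma^{1+b})$.

The proof rests on two drift estimates.

**Lemma 6.** *Under the assumptions of theorem 3, in the core,*

$$\mathcal LV=-\frac{\omega\delta^2}{\sigma^2}+\left(\tfrac12-\gamma\right)E:Q^\perp+O\!\left(\delta^2+(\sigma^2+\beta)\delta\right). \tag{5.9}$$

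*Consequently,*

$$\mathcal LV\le-c\bar\kappa\,\delta^2/\sigma^2+C(\beta\delta+\sigma^4). \tag{5.10}$$

**Proof.** We have $Az=Ez$. Equations 5.5 to 5.7 and lemma 5 give

$$
\begin{aligned}
\tfrac12A:\nabla^2V&=\tfrac12\operatorname{tr}R+\tfrac12E:(Q^\perp+R),\\
\nabla\log p\cdot z&=-\omega\delta^2/\sigma^2-\tfrac\omega2\operatorname{tr}R+O(\sigma^2\delta),\\
\operatorname{div}(Az)&=E:(Q^\perp+R)+O((\sigma^2+\beta)\delta),\\
\nabla\log p\cdot Az&=O(\delta^2+\sigma^2\delta).
\end{aligned}
$$

The two curvature terms add up to $\frac12(1-\omega)\operatorname{tr}R=O(\beta\delta)$, and $E:R=O(\delta^2+\sigma^2\delta)$. This proves equation 5.9. Inequality 5.10 follows from $\omega\ge3\lambda\bar\kappa$, $\sigma^2\delta\le\sigma^4+\delta^2$, and $\bar\kappa/\sigma^2\to\infty$. □

In the tube and off the manifold, let $n=z/\delta$ and $\alpha=n^TAn$. The chain rule gives

$$\mathcal L\psi(\delta)=\psi'(\delta)\,\mathcal L\delta+\left(\tfrac12-\gamma\right)\alpha\,\psi''(\delta). \tag{5.11}$$

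Put $L=\log(1/\sigma)$. On $\{\delta\ge\sigma L\}$, the function $\kappa G$ and its derivatives are smaller than every power of $\sigma$. In that region,

$$A=I,\qquad|\nabla\log p|\le\sigma. \tag{5.12}$$

**Lemma 7.** *Under the assumptions of theorem 3, there are $c_1,C_1>0$ such that*

$$\mathcal L\delta+\left(\tfrac12-\gamma\right)\alpha\,k(\delta)\le-1\qquad\text{for }\sigma/16\le\delta\le r_0, \tag{5.13}$$

*where*

$$k(\delta)=\begin{cases}c_1\bar\kappa/\sigma^3,&\sigma/16\le\delta\le\sigma/4,\\-L^{C_1}/(\bar\kappa\sigma),&\sigma/4<\delta\le\sigma L,\\-C_1/\delta,&\sigma L<\delta\le r_0.\end{cases}$$

**Proof.** In the first range, equation 5.11 and inequality 5.10 give

$$\mathcal L\delta\le\mathcal LV/\delta\le-c\bar\kappa/\sigma+C.$$

Lemma 5 gives $\alpha\le C\sigma^2$. Since $\bar\kappa/\sigma\ge\sigma^{-b}$, a small $c_1$ suffices. In the third range, equation 5.12 gives $\alpha=1$ and $\mathcal L\delta\le C/\delta$.

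In the middle range, write $A=a(X_0+X_1)$ with $X_i=\omega M_i/(\lambda\bar\kappa)$. Since $\omega\le C\bar\kappa$, equation 5.7 gives

$$|\nabla X_0|\le L^C/\sigma,\qquad|X_1|\le\sigma L^C,\qquad|\nabla X_1|\le L^C.$$

Hence $A_0=a(X_0)$ satisfies $|A-A_0|\le\sigma L^C$ and $|\nabla(A-A_0)|\le L^C$.

The matrix $X_0$ preserves the normal space, and $n$ is an eigenvector for its largest normal eigenvalue $\chi$. Put $s_0=s(\chi)$. Then $A_0n=a(\chi)n$, all normal eigenvalues of $A_0$ are at most $s_0^2+\theta^2$, and $|\nabla(a(\chi))|\le s_0L^C/\sigma$. Using $\nabla^2\delta=(Q^\perp-nn^T+R)/\delta$, we obtain

$$|A:\nabla^2\delta|+|\operatorname{div}(An)|\le L^C(s_0/\sigma+1).$$

Since $a\ge s^2$, we also have

$$s_0=|s(X_0)n|\le|s(X_0+X_1)n|+\sigma L^C\le\sqrt\alpha+\sigma L^C.$$

The remaining terms of $\mathcal L\delta$ are $\nabla\log p\cdot(n-\gamma An)\le-\omega/(8\sigma)+C$. Altogether,

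$$\mathcal L\delta\le-\frac{\omega}{8\sigma}+L^C\left(\frac{\sqrt\alpha}\sigma+1\right).$$

If $\omega\ge\lambda\bar\kappa/2$, we use

$$L^C\sqrt\alpha\le\frac{\lambda\bar\kappa}{32}+\frac{8L^{2C}\alpha}{\lambda\bar\kappa}.$$

Inequality 5.13 follows for large $C_1$, because $\bar\kappa/\sigma\ge\sigma^{-b}$ exceeds every fixed power of $L$. If $\omega<\lambda\bar\kappa/2$, then $M_0+M_1\ge-2I$ implies $X_0+X_1\ge-I$. In that case $\alpha=1$, and a large $C_1$ again suffices. □

**Proof of Theorem 3.** (a) For $\sigma/4\le\delta\le r_0$,

$$\int_{\sigma/8}^\delta k\ge\frac{c_1\bar\kappa}{8\sigma^2}-\frac{L^{C_1+1}}{\bar\kappa}-CL\ge\frac{c\bar\kappa}{\sigma^2},$$

since $\bar\kappa^2/\sigma^2\ge\sigma^{-2b}$. Inequality 5.13 survives when $k$ is lowered. We may therefore smooth $k$ near its two jumps and keep both inequalities.

Let $\zeta$ be a smooth cutoff that rises from $0$ to $1$ on $[\sigma/16,\sigma/8]$ with $\zeta'\le C/\sigma$, equals $1$ up to $r_0/2$, and decreases to $0$ before $r_0$. Define $\psi$ by

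$$\psi'(\delta)=\zeta(\delta)\exp\int_{\sigma/8}^\delta k.$$

Then $\psi(\delta)$ is smooth on $\mathbb T^D$. Where $\zeta'>0$, the exponential is at most $1$. Equations 5.11 and 5.13 therefore give $\mathcal L\psi(\delta)\le-\psi'(\delta)+C/\sigma$ everywhere. Integrating against $\nu$ yields

$$\nu(\sigma/4\le\delta\le r_0/2)\le C\sigma^{-1}e^{-c\bar\kappa/\sigma^2}.$$

For the rest of the box, solve $\Delta\Phi=F_0-1$, where $F_0$ is a smooth probability density supported in $\{\delta<r_0/4\}$. Multiply $\Phi$ by a fixed cutoff that vanishes for $\delta\le r_0/4$ and equals $1$ for $\delta\ge r_0/2$. By equation 5.12, applying $\mathcal L$ to the product gives a function that is at most $-c$ for $\delta\ge r_0/2$ and is bounded in the transition region. Invariance gives

$$\nu(\delta\ge r_0/2)\le C\,\nu(r_0/4\le\delta\le r_0/2).$$

Decreasing $c$ proves part a.

The coefficients of $\mathcal L$ are bounded by a power of $1/\sigma$. Cutting off a function near $\delta=r_0$ and using part a, we conclude that every fixed smooth $\phi$ on the tube satisfies

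$$\int_{\rm core}\mathcal L\phi\,d\nu=O(e^{-c/\sigma}). \tag{5.14}$$

(b) Let $J^2=\int_{\rm core}\delta^2\,d\nu$. Equations 5.10 and 5.14 give $\bar\kappa J^2/\sigma^2\le C(\beta J+\sigma^4)$. Hence

$$J\le C\left(\frac{\sigma^2\beta}{\bar\kappa}+\frac{\sigma^3}{\sqrt{\bar\kappa}}\right)\le C\left(\frac{\sigma^2}\kappa+\sigma^3\right).$$

The contribution from outside the core is negligible by part a.

(c) For smooth $\varphi$ on $\mathcal M$, take $\phi(x)=\varphi(\bar x)$. Then $Q\nabla\phi=\nabla\phi$, and on $\mathcal M$ we have $Q:\nabla^2\phi=\Delta\phi=\Delta_{\mathcal M}\varphi$. Put $\omega_0=\kappa q/(1+\kappa q)$. In the core,

$$\omega=\omega_0(\bar x)+O(\sigma+\tau^2),\qquad\nabla\log p\cdot E\nabla\phi=O(\sigma+\tau^2).$$

Together with the formula for $\operatorname{div}E$ in lemma 5, this gives $\mathcal L\phi=(\mathcal L_{\mathcal M}\varphi)(\bar x)+O(\sigma+\tau^2)$, where

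$$\mathcal L_{\mathcal M}=\left(\tfrac12-\gamma\right)\Delta_{\mathcal M}+\left[(1-\gamma)\omega_0+\gamma m(1-\omega_0)\right]\nabla_{\mathcal M}\log q\cdot\nabla_{\mathcal M}.$$

The drift is the gradient of $(1-\gamma)\log(1+\kappa q)+\gamma m\log\omega_0$. Thus $\nu_{\mathcal M}$ is invariant for $\mathcal L_{\mathcal M}$. The drift is bounded uniformly in $\kappa$, which gives the bounds on the density.

By part b, $\int\tau^2\,d\nu\to0$. From any sequence with $\sigma\to0$, choose a subsequence along which $\kappa$ converges in $[0,\infty]$ and both $\nu$ and $\nu_{\mathcal M}$ converge weakly. The coefficients of $\mathcal L_{\mathcal M}$ then converge uniformly to smooth limits. The limit of $\nu$ is supported on $\mathcal M$, and by equation 5.14 it is invariant for the limiting operator. So is the limit of $\nu_{\mathcal M}$. By theorem 1, the two limits agree.

(d) Now $\beta=o(\sigma)$, $\omega\to1$ uniformly in the core, and $J=O(\sigma^3)$. The remainder in equation 5.9 therefore has integral $o(\sigma^4)$. Equation 5.14 and lemma 5 give

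$$\frac{J^2}{\sigma^2}=\left(\tfrac12-\gamma\right)\sigma^4\int_{\rm core}\|\Gamma(\bar x)\|_F^2\,d\nu+o(\sigma^4).$$

Parts a and c complete the proof. □

### 5.4 The Roles of Alignment and Contrast

Finally, we show what fails when alignment is removed or the contrast is too low.

**Theorem 4.** *Consider the model of section 5.2, with $\sigma\to0$.*

(a) *Let $\theta=1$, and fix $0\le\gamma<1/2$. Then $\nu$ has density proportional to $p^{(2-2\gamma)/(1-2\gamma)}$, and $\int\delta^2\,d\nu\ge c\sigma^2$. If $\kappa$ stays bounded, $\nu$ converges to the uniform distribution on $\mathbb T^D$.*

(b) *Assume equation 5.4, and let $\gamma=0$. If $H$ vanishes nowhere and $\kappa=o(\sigma)$, then $\liminf\nu(\delta>\sigma/4)>0$.*

**Proof.** (a) Here $\mathcal L=(\frac12-\gamma)\Delta+(1-\gamma)\nabla\log p\cdot\nabla$, which has the stated invariant density. By lemma 4, this density varies by at most a constant factor on $\{\delta\le\sigma\}$. Hence $\nu(\delta\le\sigma/2)\le C\nu(\sigma/2<\delta\le\sigma)$, and so $\nu(\delta>\sigma/2)\ge c$. For bounded $\kappa$, the function $1+\kappa G$ is bounded and tends to $1$ off $\mathcal M$. Dominated convergence gives the last assertion.

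(b) Let $\phi$ be a fixed smooth function equal to $H(\bar x)\cdot z$ near $\mathcal M$. On $\mathcal M$,

$$Q:\nabla^2\phi=\Delta_{\mathcal M}\phi-H\cdot\nabla\phi=-|H|^2.$$

Everywhere, $|\nabla\log p|\le\kappa|\nabla G|\le C\kappa/\sigma\to0$. By lemma 5, $\mathcal L\phi\le-\frac14\min|H|^2$ in the core. Since $0\le A\le I$, we have $\mathcal L\phi\le C$ everywhere. The identity $\int\mathcal L\phi\,d\nu=0$ forces a fixed positive mass outside the core. □

## 6 Conclusion

For a smooth version of M3A, we have located the large-sample equilibrium pheromone on a curved manifold in background noise. Alignment makes diffusion across the manifold very weak while leaving diffusion along it intact. A faint excess of density then holds almost all of the pheromone without fragmenting the structure. At high contrast, the outward drift of tangent steps cancels the curvature bias of the local mean. Reinforcement scales the effective diffusion by $1-2\gamma$, which thins the pheromone across the manifold and makes it less even along the manifold, as equation 5.8 quantifies.

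The cancellation uses the gaussian window, and we have not proved it for hard neighborhoods. For $\gamma>0$, theorem 3 describes equilibria; we have shown that the iteration approaches them only for $\rho=1$, in the logarithmic sense of theorem 2b. Finite-sample rates, finite walks, and disconnected or intersecting manifolds are not covered.
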